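# WHEN IS THE OPTIMAL AUXILIARY MARKET FREE OF ARBITRAGE? A CLASSIFICATION OF CONVEX PORTFOLIO CONSTRAINTS UNDER BOUNDED CUMULATIVE RISK

Claude

*Autonomous unpublished manuscript*

Cvitanić and Karatzas solve the utility maximization problem with portfolio proportions in a closed convex set $K\ni0$ by passing to an auxiliary unconstrained market. We determine when that market has an equivalent martingale measure, for all Itô markets in which the cumulative squared relative risk is at most $s$ and the cumulative absolute interest rate is bounded. The utility function is assumed to have a finite dual value in the Black–Scholes market with the same $s$. The answer involves two integral tests, one at zero wealth and one at infinite wealth. With bounded volatility, no test is needed if $K$ is bounded or equal to $\mathbb R^d$, and the first test is necessary and sufficient for every other $K$. With possibly unbounded volatility, the first test is the exact condition for nontrivial cones, and the two tests together are the exact condition for every $K$ that is not a cone. Sufficiency allows consumption whose utility is a time-dependent multiple of the terminal utility. Necessity is proved for terminal wealth.

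*Key words and phrases.* Portfolio constraints, convex duality, auxiliary markets, optimal martingale measure, strict local martingale, integral test.

**1. Introduction and summary.** Cvitanić and Karatzas (1992), hereafter CK, attach to a constrained consumption/investment problem a family of unconstrained markets $\mathscr M_\nu$. Their Theorems 10.1 and 13.1 characterize and produce a member $\mathscr M_\lambda$ whose optimal policy solves the constrained problem. The exponential $Z_\lambda$ that prices claims in this market is only known to be a local martingale. If it is not a martingale, then $\mathscr M_\lambda$ has no equivalent martingale measure. This paper identifies the pairs of constraint set and utility function for which this cannot happen in markets of bounded cumulative risk.

Existence of optimizers is now understood under weak hypotheses; see Kramkov and Schachermayer (1999, 2003), Mostovyi (2015) and, for constraints, Karatzas and Kardaras (2007) and Larsen and Žitković (2013). The martingale property is a separate question, which goes back to He and Pearson (1991) and Karatzas, Lehoczky, Shreve and Xu (1991). In incomplete markets it is equivalent to uniqueness of the marginal prices of bounded claims [Hugonnier, Kramkov and Schachermayer (2005)], and it can fail [Kramkov and Schachermayer (1999)].

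The closest earlier work is Kramkov and Weston (2016). They treat incomplete markets without further constraints, and prove the martingale property under a Muckenhoupt condition on the market and two-sided power bounds on ratios of marginal utilities. Their markets are more general than ours. For power utility under constraints, related BMO estimates appear in Hu, Imkeller and Müller (2005).

Our main result, Theorem 5.1, gives necessary and sufficient conditions for every closed convex $K$ containing the origin. The emphasis is on sets that are not cones. For these the auxiliary market carries an interest premium $\delta(\lambda)$, and mass can be lost in a second way, along scenarios in which the investor becomes *rich*. We find the exact test for this loss, show that it occurs for every nonconic $K$ when the test fails, and show that bounded volatility rules it out. For smooth utility functions, both tests have their borderline at relative risk aversion $s/(2\log|\log x|)$.

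Sections 2 and 3 set up the model. Section 4 states the theorems of CK under finiteness assumptions alone. That step adapts known methods and is proved in Appendix A. The classification is stated in Section 5. Sections 6 and 7 contain estimates, Section 8 proves sufficiency and Section 9 proves necessity. Section 10 gives explicit criteria and examples.

We take two ideas from Kramkov and Weston (2016): comparison with a reference deflator after a stopping time, and the derivation of uniform integrability from a lower bound on conditional expectations. Our counterexample at zero wealth elaborates the loss-of-mass mechanism of Kramkov and Schachermayer (1999).

**2. The model.** Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $\{\mathscr F_t\}$. A market consists of a bond and $d$ stocks,
$$dP_0=P_0r\,dt,\qquad dP_i=P_i\Big[b_i\,dt+\sum_j\sigma_{ij}\,dW_j\Big].$$
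The coefficients are progressively measurable, and $\sigma$ has a bounded inverse. With the relative risk $\theta=\sigma^{-1}(b-r\mathbf 1)$, we assume
$$\int_0^T(|r|+|\theta|^2+\|\sigma\|^2)\,dt<\infty\quad\text{a.s.}$$

2.1 DEFINITION. For $s>0$, the class $\mathfrak M(s)$ consists of the markets in which $\int_0^T|\theta|^2dt\le s$ a.s. and $\int_0^T|r|\,dt$ is a bounded random variable. The subclass with bounded $\sigma$ is $\mathfrak M_b(s)$.

**3. Constraints, policies and auxiliary markets.** Fix a closed convex set $K\subset\mathbb R^d$ with $0\in K$, and put
$$\delta(\nu)=\sup_{\pi\in K}(-\pi\cdot\nu)\in[0,\infty].$$
By homogeneity of $\delta$, the requirement $0\in K$ is equivalent to condition (4.4) of CK.

Let $\mathscr L$ be the set of progressively measurable $\nu$ with $\int_0^T(|\sigma^{-1}\nu|^2+\delta(\nu))\,dt<\infty$ a.s. For $\nu\in\mathscr L$ put $\theta_\nu=\theta+\sigma^{-1}\nu$ and
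$$Z_\nu(t)=\exp\Big[-\int_0^t\theta_\nu\cdot dW-\tfrac12\int_0^t|\theta_\nu|^2du\Big],\qquad H_\nu(t)=Z_\nu(t)\,e^{-\int_0^t(r+\delta(\nu))du}.$$
The auxiliary market $\mathscr M_\nu$ has interest rate $r+\delta(\nu)$, appreciation rates $b+\nu+\delta(\nu)\mathbf 1$ and volatility $\sigma$. By martingale representation, it has an equivalent local martingale measure if and only if $Z_\nu$ is a martingale.

A *policy* with capital $x>0$ is a progressively measurable pair $(\pi,c)$, with $\pi\in K$, $c\ge0$ and $\int_0^T(|\sigma^*\pi|^2+c)\,dt<\infty$, whose wealth
$$dX=(rX-c)\,dt+X\sigma^*\pi\cdot(\theta\,dt+dW),\qquad X(0)=x,$$
is nonnegative. Its *plan* is the process $c$, with $c(T)$ defined to be $X(T)$.

Let $\kappa$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. In the problem without consumption, $\kappa$ is the unit mass alone and $c=0$ before $T$. Write $\langle c,h\rangle=E\int ch\,d\kappa$. Itô's rule gives
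$$d(H_\nu X)+H_\nu c\,dt+H_\nu X[\delta(\nu)+\pi\cdot\nu]\,dt=H_\nu X(\sigma^*\pi-\theta_\nu)\cdot dW.\tag{3.1}$$
The bracket is nonnegative. Hence $H_\nu X+\int_0^\cdot H_\nu c\,dt$ is a supermartingale, and $\langle c,H_\nu\rangle\le x$.

**4. Equivalent optimality conditions.** A *utility function* $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave and $C^1$, with $U'(0+)=\infty$ and $U'(\infty)=0$. We write $I=(U')^{-1}$ and $\tilde U(y)=\sup_x[U(x)-xy]$. Then $\tilde U'=-I$, $\tilde U(0+)=U(\infty)$ and $\tilde U(\infty)=U(0+)$.

Let $U_t$, $0\le t\le T$, be utility functions depending measurably on $t$. Put
$$J(c)=E\int U_t(c(t))\,\kappa(dt),\qquad \tilde J(y;\nu)=E\int\tilde U_t(yH_\nu(t))\,\kappa(dt).$$
We set $J=-\infty$ if its negative part is not integrable, and $\tilde J=\infty$ if its positive part is not integrable. Let $V(x)$ be the supremum of $J$ over policies with capital $x$. Let $V_\nu(x)=\sup\{J(c):\langle c,H_\nu\rangle\le x\}$ be the value in $\mathscr M_\nu$, and let $\tilde V(y)=\inf_{\nu\in\mathscr L}\tilde J(y;\nu)$.

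Fix $x>0$. Call $(y,\lambda)\in(0,\infty)\times\mathscr L$ *calibrated* if $c_\lambda(t)=I_t(yH_\lambda(t))$ satisfies $\langle c_\lambda,H_\lambda\rangle=x$. For such a pair, the conditions of CK take the following form.

(A) $c_\lambda$ is the plan of an optimal policy.

(B) $c_\lambda$ is the plan of a policy with capital $x$ and $\delta(\lambda)+\pi\cdot\lambda=0$.

(C) $V_\lambda(x)\le V_\nu(x)$ for all $\nu\in\mathscr L$.

(D) $\tilde J(y;\lambda)=\tilde V(y)$.

(E) $\langle c_\lambda,H_\nu\rangle\le x$ for all $\nu\in\mathscr L$.

4.1 THEOREM. *Suppose that $V>-\infty$ and $\tilde V<\infty$ on $(0,\infty)$. Then* (A)–(E) *are equivalent for calibrated pairs, and exactly one calibrated pair satisfies them (up to null sets). The corresponding wealth $X$ is strictly positive, and $H_\lambda X+\int_0^\cdot H_\lambda c_\lambda\,dt$ is a martingale.*

We call this $\lambda$ the *optimal dual process*. By uniqueness, it agrees with the process of CK whenever both theorems apply.

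**5. The classification.** From now on we fix $s>0$ and a utility function $U$. We take $U_T=U$, and $U_t=\varphi(t)U$ for $t<T$. Here $\varphi$ is either continuous and strictly positive on $[0,T]$, or $\varphi\equiv0$, which stands for the problem without consumption. If $U(0+)$ is finite we normalize it to be $0$.

Let $\log\Xi$ be normal with mean $-s/2$ and variance $s$. We assume
$$\Psi(y):=E\tilde U(y\Xi)<\infty\qquad\text{for all }y>0.\tag{5.1}$$
Then
$$\mathscr X(y):=E[\Xi I(y\Xi)]=-\Psi'(y)$$
is continuous and decreases strictly from $\infty$ to $0$. Let $\mathscr Y$ be its inverse, and put
$$\rho(x)=U'(x)/\mathscr Y(x).$$
This is the ratio of the marginal value of wealth with no investment opportunity to its marginal value in a Black–Scholes market of cumulative squared risk $s$. The two tests are
$$(\mathrm T_0)\quad\int_1^\infty\rho(\mathscr X(y))\,\frac{dy}y=\infty,\qquad\qquad(\mathrm T_\infty)\quad\int_1^\infty\rho(x)\,\frac{dx}x=\infty.$$

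Theorem 4.1 applies in every market of $\mathfrak M(s)$. Indeed, holding the bond and consuming at a small constant rate gives $V>-\infty$, and (7.2) below gives $\tilde J(y;0)<\infty$.

5.1 THEOREM. *Let $K\ni0$ be closed and convex, and assume* (5.1). *To $K$ and a class of markets, assign the following condition.*

| Constraint set | Class $\mathfrak M_b(s)$ | Class $\mathfrak M(s)$ |
|---|---|---|
| $\{0\}$ or $\mathbb R^d$ | none | none |
| any other cone | $(\mathrm T_0)$ | $(\mathrm T_0)$ |
| bounded, not $\{0\}$ | none | $(\mathrm T_0)$ and $(\mathrm T_\infty)$ |
| unbounded, not a cone | $(\mathrm T_0)$ | $(\mathrm T_0)$ and $(\mathrm T_\infty)$ |

(a) *If the condition holds, then $Z_\lambda$ is a martingale for every market of the class, every $\varphi$ and every initial capital.*

(b) *If it fails, then for every $\bar\varepsilon>0$ there are a market of the class, with $r\equiv0$ and bounded $\theta$, and an initial capital, such that $EZ_\lambda(T)<\bar\varepsilon$ in the problem without consumption.*

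5.2 REMARK. The necessity in (b) refers to the whole class. In an individual market, $Z_\lambda$ may be a martingale although the tests fail.

**6. Lognormal averages.** We call the limit $x\to0$, $y\to\infty$ the *poor end*, and the limit $x\to\infty$, $y\to0$ the *rich end*. Their tests are $(\mathrm T_0)$ and $(\mathrm T_\infty)$, respectively.

Let $G$ be normal with mean $s/2$ and variance $s$, and let $g$ be its density. Then $\log\Xi$ has density $e^{-u}g(u)$, and $\mathscr X(y)=EI(ye^G)$. Also
$$g(u-h)=g(u)\exp\Big(\frac{hu}s-\frac h2-\frac{h^2}{2s}\Big).\tag{6.1}$$

6.1 LEMMA. *There is a function $\omega$ with $\omega(0+)=0$ such that, for $y,h>0$ and $0<\varepsilon\le1$,*
$$\mathscr X(e^hy)\le\varepsilon^{h/s}\mathscr X(y)+I(\varepsilon y),\tag{6.2}$$
$$\int_0^{I(\varepsilon y)}\log^+\frac{\varepsilon}{\rho(x)}\,dx\le2\mathscr X(y),\tag{6.3}$$
$$\int_0^{\varepsilon y}I(\eta)P(y\Xi<\eta)\,d\eta\le\omega(\varepsilon)\,y\mathscr X(y).\tag{6.4}$$

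PROOF. For (6.2), split $\int I(ye^u)g(u-h)\,du$ at $u=\log\varepsilon$. Use (6.1) on the left part and monotonicity of $I$ on the right part.

For (6.3), note that
$$\log^+\frac\varepsilon{\rho(x)}=\int_0^\infty1_{\{I(\varepsilon\eta)<x<\mathscr X(\eta)\}}\,\frac{d\eta}\eta.$$
When $x<I(\varepsilon y)$, only $\eta>y$ contributes. The left side of (6.3) is therefore at most
$$E\int_y^\infty\big(I(\eta e^G)-I(\varepsilon\eta)\big)^+\frac{d\eta}\eta
=E\Big[1_{\{e^G<\varepsilon\}}\int_{ye^G}^{\varepsilon y}I(\eta)\frac{d\eta}\eta\Big]
\le\int_{-\infty}^0I(ye^u)P(G<u)\,du.$$
The equality uses $I(\infty)=0$. The Gaussian tail bound gives $P(G<u)\le2g(u)$ for $u\le0$, and (6.3) follows.

For (6.4), substitute $\eta=ye^u$ and take $\omega(\varepsilon)=\sup_{u\le\log\varepsilon}e^uP(\log\Xi<u)/g(u)$. This tends to $0$ by the Gaussian tail bound. □

6.2 DEFINITION. $U$ is *steep* at an end if $I(\varepsilon y)/\mathscr X(y)\to0$ there, for every $\varepsilon\in(0,1]$.

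6.3 LEMMA. (i) *If $U$ is not steep at an end, then the test of that end holds, and $\rho$ does not tend to $0$ there.*

(ii) *If $U$ is steep at an end, then at that end*
$$\mathscr X(e^hy)/\mathscr X(y)\to0\ \text{ for every }h>0,\qquad \Psi(y)=o(y\mathscr X(y)),\tag{6.5}$$
*and $\tilde U>0$ near that end. Steepness at the poor end also implies that $U(0+)$ is finite and that $I$ decays faster than every power.*

PROOF. (i) There are $\varepsilon,\gamma>0$ and points $y_n$ tending to the end with $x_n:=I(\varepsilon y_n)\ge\gamma\mathscr X(y_n)$. By (6.3), $\rho\ge\varepsilon e^{-8/\gamma}$ on a subset of $[x_n/2,x_n]$ of measure at least $x_n/4$. At the rich end this gives $(\mathrm T_\infty)$. At the poor end it gives $(\mathrm T_0)$, because $U'\circ\mathscr X$ is increasing and so
$$\int_y^{2y}\rho(\mathscr X(\eta))\,\frac{d\eta}\eta\ge\tfrac12\rho(\mathscr X(y)).$$

(ii) The first limit follows from (6.2). At the poor end, $\mathscr X$ and $I=o(\mathscr X)$ therefore decay faster than every power. Thus $U(0+)$ is finite, $\tilde U>0$ by our normalization, and $\Psi(y)=\int_y^\infty\mathscr X$. At the rich end, $\mathscr X$ grows faster than every power. Thus $y\mathscr X(y)\to\infty$ and $\tilde U(0+)=\Psi(0+)=\infty$.

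Fix $h>0$. Near the end in question, $\mathscr X(e^h\eta)\le\frac12e^{-h}\mathscr X(\eta)$. Summing over the intervals $[ye^{jh},ye^{(j+1)h}]$ gives
$$\Psi(y)\le2(e^h-1)\,y\mathscr X(y)+C_h,$$
with $C_h=0$ at the poor end. Since $h$ is arbitrary and $\Psi\ge\tilde U>0$ near the end, (6.5) follows. □

In particular, steepness implies that $\mathscr Y(x)\le2\mathscr Y(Cx)$ near that end, for each fixed $C>1$.

**7. Estimates along the optimal path.** Fix a market in $\mathfrak M(s)$ and take $y,\lambda,\pi,c,X$ from Theorem 4.1. Write $Z=Z_\lambda$ and $Y=yH_\lambda$, so that $Y(T)=U'(X(T))$. We write $E_\tau$ for conditional expectation given $\mathscr F_\tau$. Statements about a stopping time $\tau$ are made on $\{\tau<T\}$.

Put $\psi=\varphi$ on $[0,T)$ and $\psi(T)=1$. Let $d\mu=\psi\,d\kappa$ and $\mu_t=\mu((t,T])$, so that $1\le\mu_t\le\mu_0$ for $t<T$. Choose a constant $B$ with $e^{\int_0^T|r|dt}\max(\psi,1/\psi)\le B$, $\kappa$-a.e. Since $\delta\ge0$, for $t\ge\tau$,
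$$Y(t)\le BY(\tau)Z(t)/Z(\tau),\tag{7.1}$$
and the same bound holds $\kappa$-a.e. for $Y(t)/\psi(t)$.

For $t\ge\tau$ and $\mathscr F_\tau$-measurable $\eta>0$, we also have
$$E_\tau\tilde U\big(\eta Z_0(t)/Z_0(\tau)\big)\le\Psi(\eta).\tag{7.2}$$
To see this, put $A=s-\int_\tau^t|\theta|^2du$ and multiply $Z_0(t)/Z_0(\tau)$ by $\exp(\sqrt A\,N-A/2)$, where $N$ is an independent standard normal variable. Given $\mathscr F_\tau$, the product has the law of $\Xi$, as its moments of all real orders show. Jensen's inequality given $\mathscr F_T$ then yields (7.2).

7.1 LEMMA. *For every stopping time $\tau$ and $\mathscr F_\tau$-measurable $\eta>0$,*
$$E_\tau\int_{(\tau,T]}\tilde U\Big(BY(\tau)\frac{Z(t)}{Z(\tau)}\Big)\mu(dt)+X(\tau)\big(Y(\tau)-\eta\big)\le\mu_\tau\Psi(\eta/B).\tag{7.3}$$

PROOF. Put $L(t)=\eta H_0(t)/H_0(\tau)$. Then
$$\psi\tilde U(Y/\psi)+cY=\psi U(c)\le\psi\tilde U(L/\psi)+cL.$$
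Integrate over $(\tau,T]$ against $\kappa$ and apply $E_\tau$. Negative parts are controlled by $\tilde U(z)\ge U(1)-z$. By Theorem 4.1, the term $cY$ gives $X(\tau)Y(\tau)$. By (3.1), the term $cL$ gives at most $\eta X(\tau)$. Now use (7.1), the bound $L(t)/\psi(t)\ge\eta Z_0(t)/(BZ_0(\tau))$, and (7.2). □

By Jensen's inequality, the first term of (7.3) is at least $\mu_\tau\tilde U(BY(\tau))$. This has two consequences.

First, the choice $\eta=Y(\tau)/2$ gives, on $[0,T)$,
$$X\le\Phi(Y),\qquad\Phi(y):=\frac{2\mu_0}y\big[\Psi(y/2B)-\tilde U(By)\big].\tag{7.4}$$
The function $\Phi$ is continuous and $\Phi(\infty)=0$. So *a positive lower bound on $X$ gives an upper bound on $Y$*. By Lemma 6.3(ii),
$$\Phi(y)=o\big(\mathscr X(y/2B)\big)\quad\text{at an end where }U\text{ is steep.}\tag{7.5}$$

Second, $\tilde U(BY)\le\Psi(\eta/B)+\eta X$ for every $\eta>0$. Given $\bar x$, we can choose $\eta$ with $\Psi(\eta/B)+\eta\bar x<\tilde U(0+)$, because $\Psi(0+)=\tilde U(0+)$ and $\Psi'(0+)=-\infty$. So *an upper bound on $X$ gives a positive lower bound on $Y$*.

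7.2 LEMMA. *Put $\Gamma=16e^sB$. The event*
$$F(\tau)=\Big\{\sup_{[\tau,T]}X<\Gamma X(\tau),\ \ \sup_{[\tau,T]}Y<\Gamma Y(\tau)\Big\}$$
*satisfies*
$$E_\tau\big[Z(T)1_{F(\tau)}\big]\ge Z(\tau)\,\frac{U'(\Gamma X(\tau))}{4BY(\tau)}.\tag{7.6}$$

PROOF. The processes $Z$, $H_0X$ and $e^{-\int_0^\cdot|\theta|^2dt}/Z_0$ are positive supermartingales. Each reaches four times its value at $\tau$ with conditional probability at most $1/4$. If none does, then $F(\tau)$ occurs. On $F(\tau)$ we have $Y(T)\ge U'(\Gamma X(\tau))$, and (7.1) finishes the proof. □

Let $p_0=P(\Xi<B^2)$, and choose $\Lambda>1$ with $\Lambda p_0<1$. Call $[t_0,t_1]\subset[0,T]$ *short* if $(t_1-t_0)\max\varphi\le\Lambda-1$.

7.3 LEMMA. *Let $[t_0,t_1]$ be short, $\varepsilon\in(0,1]$ and $\gamma>0$. There is a constant $C$ such that, for every stopping time $\tau\ge t_0$ and with $w=Y(\tau)/B$,*
$$Z(\tau)\le C\,E_\tau Z(t_1)\qquad\text{on }\{\tau<t_1,\ I(\varepsilon w)\ge\gamma\mathscr X(w)\}.$$

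PROOF. Put $q=B^2E_\tau Z(t_1)/Z(\tau)\in(0,B^2]$, and take $\eta=Y(\tau)$ in (7.3). By Jensen's inequality, the integrand has conditional mean at least $\tilde U(B^2w)$ for $t<t_1$, and at least $\tilde U(qw)$ for $t\ge t_1$. Since $\mu_\tau\le\Lambda\mu([t_1,T])$,
$$\int_{qw}^{B^2w}I(\eta)\,d\eta\le\Lambda\big[\Psi(w)-\tilde U(B^2w)\big]\le\Lambda\int_0^{B^2w}I(\eta)P(w\Xi<\eta)\,d\eta.$$
The probability in the last integral is at most $p_0$. If $q\le\varepsilon/2$, then (6.4) gives
$$(1-\Lambda p_0)\,\tfrac\varepsilon2\,wI(\varepsilon w)\le\Lambda\,\omega(q)\,w\mathscr X(w).$$
Thus $\omega(q)$, and hence $q$, is bounded below by a positive constant. □

**8. The martingale property.** We prove Theorem 5.1(a). If $K=\mathbb R^d$, then $\lambda=0$ and Novikov's criterion applies. The remaining entries of the table follow from the next result.

8.1 PROPOSITION. *Assume* (5.1), *and let the market belong to $\mathfrak M(s)$. Then $Z_\lambda$ is a martingale if both of the following hold:*

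(P) *$(\mathrm T_0)$ holds, or $\sigma^*\pi$ is bounded;*

(R) *$(\mathrm T_\infty)$ holds, or $K$ is a cone, or $\sigma$ is bounded.*

PROOF. It suffices to show that $EZ(t_1)=EZ(t_0)$ for each short interval. On such an interval, $D(t)=Z(t)-E_tZ(t_1)$ is a continuous local martingale with $0\le D\le Z$ and $D(t_1)=0$. Fix $j$ and let $A=\{X(t_0),Y(t_0)\in(1/j,j)\}$. We show that $E[D(t_0);A]=0$.

Let $\tau^X_x$ and $\tau^Y_y$ be the first times from $t_0$ on at which $X=x$ and $Y=y$, with $\inf\emptyset=\infty$. Put
$$\Delta(\tau)=E[D(\tau);A\cap\{\tau<t_1\}].$$

STEP 1. *Two observations.* Suppose that, on $A$, the process $Y$ stays in a fixed compact subset of $(0,\infty)$ during $[t_0,\alpha\wedge\beta\wedge t_1)$, where $\alpha,\beta$ are stopping times. By Lemma 7.3 and path continuity, $D$ is dominated there by a multiple of the martingale $E_tZ(t_1)$. Optional stopping gives
$$E[D(t_0);A]\le\Delta(\beta)+E[D(\alpha);A\cap\{\alpha<\beta\wedge t_1\}].\tag{8.1}$$

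Next, let $\tau_n$ be hitting times by $X$ or $Y$ of levels tending to $0$ or to $\infty$. Then $P(\tau_n<t_1)\to0$. Consequently,
$$Z(\tau_n)\le C\,E_{\tau_n}Z(t_1)\ \text{ on }\{\tau_n<t_1\}\text{ for all }n\quad\Longrightarrow\quad\Delta(\tau_n)\to0.\tag{8.2}$$

STEP 2. *The poor end.* We find stopping times $\beta$, before which $Y$ is bounded above on $A$, with $\Delta(\beta)$ arbitrarily small. If $U$ is not steep at the poor end, Lemma 7.3 applies with a single constant along a sequence of levels $y_n\to\infty$. Then (8.2) applies to $\tau^Y_{y_n}$. So assume steepness.

Suppose $(\mathrm T_0)$ holds. Take $y_k=\Gamma^k$ and $\tau_k=\tau^Y_{y_k}$, for large $k$. By (7.4) and (7.5), $\Gamma X(\tau_k)\le\mathscr X(y_k/2B)$. The events $A\cap\{\tau_k<t_1\}\cap F(\tau_k)$ are disjoint, since on the $k$th of them $\sup_{[t_0,T]}Y\in[y_k,y_{k+1})$. Therefore (7.6) gives
$$1\ge EZ(T)\ge\sum_k\frac{U'(\mathscr X(y_k/2B))}{4By_k}\,\Delta(\tau_k).$$
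The coefficients have infinite sum, by $(\mathrm T_0)$ and the monotonicity of $U'\circ\mathscr X$. Hence $\liminf\Delta(\tau_k)=0$.

Suppose instead that $\sigma^*\pi$ is bounded. Then $\int_0^T|r+\sigma^*\pi\cdot\theta|\,dt$ is bounded, and the wealth equation gives $E_\tau\int_{(\tau,T]}c\,d\kappa\le CX(\tau)$. Since $U(0+)=0$, concavity gives $cU'(c)\le U(c)\le U(x)(1+c/x)$ for all $c,x>0$. It follows that
$$X(\tau)Y(\tau)=E_\tau\int_{(\tau,T]}cU'(c)\,d\mu\le C\,U(X(\tau)).$$
By (7.6), $E_\tau Z(t_1)/Z(\tau)$ is thus at least a constant multiple of $xU'(x)/U(x)$ at $x=\Gamma X(\tau)$.

Steepness gives $U(x)=O(x^{2/3})$ at $0$. Hence $x_nU'(x_n)/U(x_n)\ge1/2$ along some sequence $x_n\to0$. Now (8.2) applies to $\tau^X_{x_n/\Gamma}$, and $Y$ is bounded before each of these times by (7.4).

STEP 3. *The rich end.* Fix one of the times $\beta$ of Step 2, with $Y\le\bar y$ before $\beta$ on $A$. We find stopping times $\alpha$, before which $Y$ is bounded away from $0$ on $A$, that make the last term of (8.1) arbitrarily small. By the second consequence of Lemma 7.1, the times $\tau_x^X$ with $x>j$ have the required boundedness property. If $U$ is not steep at the rich end, use Lemma 7.3 and (8.2) along levels $y_n\to0$. So assume steepness.

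Suppose $(\mathrm T_\infty)$ holds. Take $x_k=\Gamma^k$ and $\tau_k=\tau^X_{x_k}$, for large $k$. The function $\Phi$ is bounded on each half-line $[y,\infty)$, so (7.4) forces $Y(\tau_k)$ to be uniformly small. Then (7.5) gives $Y(\tau_k)\le2B\mathscr Y(x_k)$. The disjointness argument of Step 2, now applied to $\sup X$, yields
$$1\ge\sum_k\frac{U'(x_{k+1})}{8B^2\mathscr Y(x_k)}\,\Delta(\tau_k).$$
For large $k$ we have $\mathscr Y(x_k)\le2\mathscr Y(x_{k+2})$. The $k$th coefficient therefore dominates a constant multiple of $\int_{x_{k+1}}^{x_{k+2}}\rho(x)\,dx/x$. Hence $\liminf\Delta(\tau_k)=0$.

Suppose finally that $K$ is a cone or $\sigma$ is bounded, and put $z=\sigma^*\pi$. We claim that
$$\delta(\lambda)\le\tfrac18(|z|^2+|\theta_\lambda|^2)+C(1+|\theta|^2).\tag{8.3}$$
For a cone, $\delta(\lambda)=0$. For general $K$, let $K_\infty=\{e:te\in K\text{ for all }t\ge0\}$. Every limit point of $p/|p|$, as $|p|\to\infty$ in $K$, lies in $K_\infty$. So for each $\varepsilon>0$ there is $C_\varepsilon$ with $\operatorname{dist}(p,K_\infty)\le\varepsilon|p|+C_\varepsilon$ on $K$. Finiteness of $\delta(\lambda)$ implies $e\cdot\lambda\ge0$ for $e\in K_\infty$. Hence, by (B),
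$$\delta(\lambda)=-\pi\cdot\lambda\le(\varepsilon|\pi|+C_\varepsilon)|\lambda|.$$
For bounded $\sigma$ we have $|\pi|\le C|z|$ and $|\lambda|\le C(|\theta_\lambda|+|\theta|)$. Taking $\varepsilon$ small proves (8.3).

By Itô's rule and (B), the process $S=Z(X/Y)^{1/4}$ has drift $S$ times
$$\frac14\Big(2r+2\delta(\lambda)-\frac cX-\frac{|z|^2+|\theta_\lambda|^2}2\Big)+\frac{|z+\theta_\lambda|^2}{32}.$$
By (8.3), this is at most $C(1+|r|+|\theta|^2)$, whose time integral is bounded. So $ES(\tau)$ is bounded over all stopping times $\tau\le T$. With $\alpha=\tau^X_x$, the last term of (8.1) is then at most $C(\bar y/x)^{1/4}$, which tends to $0$ as $x\to\infty$.

Steps 2 and 3 and (8.1) give $E[D(t_0);A]=0$. Let $j\to\infty$. □

**9. Markets in which mass is lost.** We prove Theorem 5.1(b). Throughout, $r\equiv0$, there is no consumption, and $K\ne\{0\},\mathbb R^d$. We construct $\sigma,\theta,\pi,\lambda$ together, and put $b=\sigma\theta$. Unless otherwise specified, $\sigma=\mathrm{Id}$ and $\theta=\pi=\lambda=0$.

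There is a unit vector $e$ such that every exposure $\sigma^*\pi=ae$ with $a\ge0$ can be realized with $\pi\in K$:

- If $K$ is unbounded, take $e\in K_\infty$, $\sigma=\mathrm{Id}$ and $\pi=ae$.
- If $K$ is bounded, take $0\ne p\in K$, $e=p/|p|$, $\sigma=\max(1,a/|p|)\,\mathrm{Id}$ and $\pi=\sigma^{-1}ae$.

On an interval $[t',t'')$ of length at most $1$, the *fast speed* is $a(t)=(t''-t)^{-1/2}$. It satisfies $a\ge1$, $\int a^2dt=\infty$ and $\int a\,dt=2\sqrt{t''-t'}$. A *free move* uses the exposure $ae$ at this speed, with $\lambda=0$, until $X$ reaches one of two positive levels that enclose its starting value. It ends strictly before $t''$. During a free move, $X$ is a martingale and $H_\lambda$ is constant.

Let
$$\mathscr O=\{(x,y):I(y)\le x\le\mathscr X(y)\}.$$

9.1 LEMMA. *On $[0,T/3]$ let $\theta=0$, and let $\sigma$, $\pi\in K$ and $\lambda\in\mathscr L$ be given, with $\delta(\lambda)+\pi\cdot\lambda=0$. Let $X$ be the wealth from capital $x$, and let $Y=yH_\lambda$. Suppose that, at time $T/3$, $(X,Y)\in\mathscr O$ a.s. and $E[XY]=xy$. Then the market extends to a member of $\mathfrak M(s)$ with bounded $\theta$, in which $\lambda$, extended by $0$, is the optimal dual process for capital $x$. If $K$ is unbounded, the extension has $\sigma=\mathrm{Id}$ after $T/3$.*

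PROOF. Inside $[T/3,2T/3]$ make a free move to the levels $I(Y)$ and $\mathscr X(Y)$. If it ends at $I(Y)$, do nothing more. Otherwise, on $(2T/3,T]$ put $\theta=\sqrt{3s/T}\,e$ and
$$X(t)=E_t\big[Y(T)I(Y(T))\big]/Y(t).$$
This process starts at $\mathscr X(Y(2T/3))$. It is a smooth decreasing function of $Y(t)$ for $t<T$, and $XY$ is a martingale. So $X$ is a wealth process with exposure $ae$, $a\ge0$, which we realize as above. In both cases $X(T)=I(Y(T))$, and $E[X(T)Y(T)]=xy$. Thus $(y,\lambda)$ is calibrated and satisfies (B). □

9.2 LEMMA. *Suppose the test of one end fails. Then there are positive numbers $x_k,y_k,\varepsilon_k$, $k\ge0$, with $\sum\varepsilon_k$ as small as we wish, such that*
$$\mathscr R_k:=[x_k/2,\ x_k/\varepsilon_k]\times[\varepsilon_ky_k,\ 3y_k]\subset\mathscr O.$$
*At the poor end, $y_{k+1}=2y_k$ and $x_{k+1}\le x_k/2$. At the rich end, $x_{k+1}=2x_k$, $y_k/2\le y_{k+1}\le y_k$ and $y_k\to0$.*

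PROOF. By Lemma 6.3(i), $U$ is steep at that end. Impose
$$x_k=\mathscr X(3e^sy_k),\qquad\varepsilon_k=U'(x_k/2)/y_k,$$
with $y_k=2^k$ at the poor end and $x_k=2^k$ at the rich end. By (6.5), the stated relations between consecutive terms hold for large $k$.

At the poor end, for large $k$,
$$\varepsilon_k\le\frac{U'(\mathscr X(6e^sy_k))}{y_k}\le C\int_{6e^sy_k}^{12e^sy_k}\rho(\mathscr X(y))\,\frac{dy}y.$$
At the rich end, $\mathscr Y(x_k/4)\le2\mathscr Y(x_k)$ for large $k$, so that
$$\varepsilon_k\le C\int_{x_k/4}^{x_k/2}\rho(x)\,\frac{dx}x.$$
In both cases $\sum\varepsilon_k<\infty$. Discard an initial segment and relabel.

Finally, $I(\varepsilon_ky_k)=x_k/2$. Inequality (6.2), with $h=s$, $y=3y_k$ and $\varepsilon=\varepsilon_k/3$, gives $\mathscr X(3y_k)\ge x_k/\varepsilon_k$. As $I$ and $\mathscr X$ decrease, $\mathscr R_k\subset\mathscr O$. □

PROOF OF THEOREM 5.1(b). We use stages $k=0,1,\dots$ on consecutive deterministic intervals $[t_k,t_{k+1})\subset[0,T/3)$, with $t_0=0$. Write $Y=y_0H_\lambda$ and $Z=Z_\lambda$. Stage $k$ starts from $(X,Y)=(x_k,y_k)$. It either *succeeds* and ends at $(x_{k+1},y_{k+1})$, or *fails* and ends in $\mathscr R_k$. After a failure, everything stays constant until $T/3$.

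Within each stage, $X$ and $Y$ will be bounded and $\delta(\lambda)+\pi\cdot\lambda=0$. Let $S_k$ be the event that stages $0,\dots,k-1$ succeed. We shall arrange, with an absolute constant $C$, that
$$E[Z(t_{k+1});S_{k+1}]\ge(1-C\varepsilon_k)\,E[Z(t_k);S_k].\tag{9.1}$$

STEP 1. *These properties suffice.* Since $X$ and $Y$ are supermartingales, $P(S_k)\le\min(x_0/x_k,\ y_0/y_k)$. At either end, therefore, $P(S_k)\to0$ and $x_ky_kP(S_k)\to0$. Only finitely many stages are performed on almost every path, so the integrability requirements of Sections 2 and 3 hold.

By (3.1), $XY$ is a bounded martingale on $[0,t_k]$. Hence
$$x_0y_0=E[(XY)(T/3);S_k^c]+x_ky_kP(S_k).$$
Letting $k\to\infty$, we see that Lemma 9.1 applies. On the other hand, (9.1) gives
$$E[Z(T/3);S_k^c]\le1-E[Z(t_k);S_k]\le C\sum_j\varepsilon_j.$$
Thus $EZ(T)\le C\sum_j\varepsilon_j$, which is as small as we wish.

STEP 2. *The stages when $(\mathrm T_0)$ fails.* Take a boundary point $p$ of $K$ and an outer unit normal $n$ at $p$, so that $\delta(-n)=p\cdot n$. On an initial part of the stage, of length $h$, use
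$$\sigma=\mathrm{Id},\qquad\pi=p,\qquad\lambda=-a(t)n,$$
with the fast speed $a$. Stop when $(X,Y)$ leaves $(x_k/2,2x_k)\times(\varepsilon_ky_k,2y_k)$. This happens strictly before the end of the interval, since otherwise $Y$ would tend to $0$.

Choose $h$ so small that $\exp\int\delta(\lambda)\,dt\le1+\varepsilon_k$, and that $X$ leaves its interval with probability at most $\varepsilon_k$. Let $q$ be the probability of stopping at $Y=2y_k$ with $X$ inside its interval. All other outcomes are failures. The stopped martingale $Z/Z(t_k)$ is bounded, so
$$1\le(1+\varepsilon_k)(2q+3\varepsilon_k),\qquad\text{whence}\qquad 2q\ge1-4\varepsilon_k.$$

If there was no failure, make a free move to the levels $x_{k+1}$ (success) and $x_k/\varepsilon_k$ (failure). The latter has probability at most $2\varepsilon_k$. The stage thus succeeds with probability at least $(1-6\varepsilon_k)/2$. On success $Y$ doubles, so $Z$ at least doubles. This is (9.1).

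For unbounded $K$, the resulting market has $\sigma\equiv\mathrm{Id}$ and lies in $\mathfrak M_b(s)$. For bounded $K$, it lies in $\mathfrak M(s)$. This covers every occurrence of $(\mathrm T_0)$ in the table.

STEP 3. *Moves along hyperbolas when $K$ is not a cone.* Choose $p'\in K$ and $t>1$ with $tp'\notin K$. Let $p$ be the projection of $tp'$ on $K$, and let $n=tp'-p$. Then $\delta(-n)=p\cdot n$. This number is positive, since $p\cdot n\ge0$ and $t(p\cdot n)\ge tp'\cdot n=p\cdot n+|n|^2$. Rescale $n$ so that $p\cdot n=1$.

The matrix $nn^*+\mathrm{Id}-pp^*/|p|^2$ is positive definite and maps $p$ to $n$. Let $\Sigma$ be its positive square root. Then $\Sigma p=\Sigma^{-1}n$ is a unit vector, so $w=\Sigma p\cdot W$ is a Brownian motion. With the fast speed $a$ and a process $\zeta\ge0$, take
$$\sigma=a\Sigma,\qquad\pi=p,\qquad\lambda=-a^2\zeta n.$$
Then $\delta(\lambda)=a^2\zeta=-\pi\cdot\lambda$, and
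$$dX=aX\,dw,\qquad dZ=a\zeta Z\,dw,\qquad dY=a\zeta Y(dw-a\,dt).$$

Suppose $(X,Y)$ starts on a hyperbola $Y=\bar Y-\ell/X$, with constants $\bar Y,\ell>0$. Put $v=\ell/(\bar YX)$ and choose $\zeta=v/(1-v)$. By Itô's rule, $(X,Y)$ stays on the hyperbola. We stop when $v$ leaves a given compact subinterval of $(0,1)$.

Use $u=\int a^2dt$ as the clock. Since $\zeta$ is bounded, the stopped and normalized process $Z$ defines a probability measure on each finite horizon. Under it,
$$dv=v\Big(1-\frac v{1-v}\Big)du-v\,d\tilde w,$$
with $\tilde w$ a Brownian motion. This diffusion leaves compact subintervals of $(0,1)$ in finite time. So the $Z$-weighted probability of each exit equals the corresponding exit probability of the diffusion.

Its scale density is $v^{-2}(1-v)^{-2}$. Suppose that the starting point and one endpoint lie in $[1/8,5/6]$, and that the other endpoint is within $2\varepsilon$ of $0$ or $1$, with $\varepsilon$ small. Then exit at the latter endpoint has weighted probability at most $C\varepsilon$.

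STEP 4. *The stages when $(\mathrm T_\infty)$ fails.* Write $x,y,\varepsilon$ for $x_k,y_k,\varepsilon_k$, and $y'=y_{k+1}\in[y/2,y]$. The stage consists of two moves of Step 3.

The first has $\bar Y=2y$ and $\ell=xy$. It starts at $(x,y)$, aims at $(4x,7y/4)$, and fails if $Y$ falls to $\varepsilon y$ first. In terms of $v$, it starts at $1/2$, aims at $1/8$ and fails at $1-\varepsilon/2$.

The second has $\bar Y=7y/2-y'\le3y$ and $\ell=4x(7y/4-y')$. It starts at $(4x,7y/4)$, aims at $(2x,y')=(x_{k+1},y_{k+1})$, and fails if $X$ rises to $x/\varepsilon$ first. In terms of $v$, it starts at some $v_0\in[3/10,5/12]$, aims at $2v_0$ and fails at $4\varepsilon v_0$.

Both failure points lie in $\mathscr R_k$, and Step 3 gives (9.1). The resulting market lies in $\mathfrak M(s)$. This covers both occurrences of $(\mathrm T_\infty)$ in the table. □

**10. Examples.** We now express the tests in familiar terms.

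10.1 EXAMPLE. Lemma 6.3 gives three sufficient conditions, each valid for every $s$.

- If $U(0+)=-\infty$, then $(\mathrm T_0)$ holds whenever (5.1) does.
- If $U(x)\le C(1+x^\alpha)$ with $\alpha\in(0,1)$, then $\Psi$ is finite and grows at most polynomially as $y\to0$. This excludes steepness at the rich end, so $(\mathrm T_\infty)$ holds.
- Condition (5.9) of CK says that $I(\alpha y)\le\gamma I(y)$ for all $y$, with some $\alpha<1<\gamma$. It implies (5.1) and $\mathscr X\le CI$, and hence both tests.

In particular, under their condition (5.9) the optimal auxiliary market has an equivalent local martingale measure throughout $\mathfrak M(s)$, for every closed convex $K\ni0$. No upper bound on risk aversion is needed.

10.2 PROPOSITION. *Assume* (5.1). *Suppose that, near one end, $U$ is $C^2$ with $R(x):=-xU''(x)/U'(x)>0$. The test of that end holds if*
$$\liminf R(x)\log|\log x|>s/2,$$
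*and fails if*
$$\limsup R(x)\log|\log x|<s/2,$$
*the limits being taken at that end.*

PROOF. Write $y=U'(x)$, $\xi=|\log x|$ and $k=\beta\log\xi$, with $\beta$ chosen below. All estimates are for $x$ near the end. The derivative of $v\mapsto\log I(ye^{-v})$ is $1/R(I(ye^{-v}))$.

In the first case, choose $\beta_0<\beta<2/s$ with $1/R(x)\le\beta_0\log\xi$, and put $m=ks/2$. We claim that
$$\mathscr X(ye^m)=EI(ye^{m+G})\le3x.\tag{10.1}$$
Put $v=-m-G$. The outcomes on which $I(ye^{-v})\le x\max(1,e^{kv})$ contribute at most $x(1+Ee^{kv})\le2x$. We show that the others contribute $o(x)$.

At the rich end, the differential inequality gives $I(ye^{-v})\le xe^{kv}$ for $0\le v\le\sqrt\xi$, and $I(ye^{-v})\le xe^{v^{3/2}}$ for larger $v$. The Gaussian tail makes the latter contribution $o(x)$.

At the poor end, the bound $xe^{kv}$ holds for $v\ge0$ as long as $ye^{-v}$ exceeds a fixed constant $y_1$. In particular, $h:=\log(ye^m/y_1)\ge\log(y/y_1)\ge(\xi-C)/k$. By (6.1), the remaining contribution is at most $e^{-h^2/2s}\mathscr X(y_1)=o(x)$. This proves (10.1).

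Suppose the test failed. Then $U$ would be steep, so $\mathscr Y(x)\le2\mathscr Y(3x)\le2ye^m$, that is,
$$\rho(x)\ge\tfrac12\,\xi^{-\beta s/2}.$$
Since $\beta s/2<1$, this gives $(\mathrm T_\infty)$ at the rich end. At the poor end, steepness also gives $\mathscr Y(x)\ge y$, so that $\xi\le(\log\mathscr Y(x))^{1+o(1)}$, and $(\mathrm T_0)$ follows. Both are contradictions.

In the second case, choose $\beta_0>\beta>2/s$ with $1/R(x)\ge\beta_0\log\xi$. At either end, $I(ye^{-v})\ge xe^{kv}$ for $0\le v\le\sqrt\xi$. With $m=(k-2)s/2$, a shift of the Gaussian mean gives
$$\mathscr X(ye^m)\ge xe^{ks/2}\,P\big(0\le ks-m-G\le\sqrt\xi\big)\ge x.$$
Hence $\rho(x)\le e^s\xi^{-\beta s/2}$, with $\beta s/2>1$. At the rich end, $(\mathrm T_\infty)$ therefore fails. At the poor end, $\rho\to0$, so $U$ is steep and $\xi\ge\log\mathscr Y(x)$. Thus $(\mathrm T_0)$ fails. □

10.3 EXAMPLE. Let $U'(x)=\log(1+1/x)$. Then $U$ grows logarithmically, and $R(x)\sim1/\log(1/x)$ as $x\to0$. So $(\mathrm T_0)$ fails for every $s$. The martingale property holds throughout $\mathfrak M_b(s)$ if and only if $K$ is bounded or equal to $\mathbb R^d$.

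10.4 EXAMPLE. Let $U'(x)=1/x$ for $x\le e$, and $U'(x)=\exp(-(\log x)^{2/3})$ for $x>e$. For every $s$, both (5.1) and $(\mathrm T_0)$ hold, while $(\mathrm T_\infty)$ fails. The martingale property holds throughout $\mathfrak M_b(s)$ for every $K$, but it holds throughout $\mathfrak M(s)$ if and only if $K$ is a cone. With one stock, a ban on short sales ($K=[0,\infty)$) never destroys it. Adding a ban on borrowing ($K=[0,1]$) destroys it in some market with bounded $\theta$.

## APPENDIX A

We prove Theorem 4.1. Work with nonnegative progressively measurable processes under the finite measure $\kappa\otimes P$. Let $\mathscr C$ be the set of $c$ with $\langle c,H_\nu\rangle\le1$ for all $\nu\in\mathscr L$. Let $\mathscr G$ be the set of $h$ with $\langle c,h\rangle\le1$ for all $c\in\mathscr C$. These sets are polar to each other. They contain the strictly positive elements $(1+T)^{-1}e^{\int_0^\cdot r\,dt}$ and $H_0$, respectively.

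Let $u(x)$ be the supremum of $J$ over $x\mathscr C$, and let $v(y)$ be the infimum of $E\int\tilde U_t(h)\,d\kappa$ over $h\in y\mathscr G$. Then $u\ge V>-\infty$ and $v\le\tilde V<\infty$. Under exactly these hypotheses, Theorem 3.2 of Mostovyi (2015) asserts the following.

- The functions $u$ and $v$ are finite and conjugate, and $u$ is a utility function.
- Both problems have unique solutions $\hat c(x)$ and $\hat h(y)$.
- If $y=u'(x)$, then $\hat h=U_t'(\hat c)$ and $\langle\hat c,\hat h\rangle=xy$.

Our first lemma follows the supermartingale arguments of Föllmer and Kramkov (1997) and Larsen and Žitković (2007). The second is Theorem 9.1 of CK, adapted to the class $\mathscr L$.

A.1 LEMMA. *Every strictly positive $h\in\mathscr G$ is dominated by $H_\lambda$ for some $\lambda\in\mathscr L$.*

PROOF. By the bipolar theorem of Brannath and Schachermayer (1999), $\mathscr G$ is the closure in measure of the solid convex hull of the $H_\nu$. So $h\le Y:=\liminf Y_n$ a.e., where the $Y_n$ are convex combinations of the $H_\nu$.

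For $p\in K$, let $X^p$ be the wealth of the constant portfolio $p$, with unit capital and no consumption. By (3.1) and Fatou's lemma, $X^pY$ is a supermartingale. Replace $Y$ on $[0,T)$ by its right limits along the rationals. This preserves the supermartingale properties, and leaves $Y(t)$ a.s. unchanged for all but countably many $t$. Since $Y(T)>0$, the process $Y$ and its left limits are strictly positive.

A strictly positive special semimartingale with positive left limits factors uniquely into a local martingale starting at $1$ and a predictable process of finite variation. For a supermartingale, the second factor is nonincreasing [Jacod and Shiryaev (2003), Theorem II.8.21]. By martingale representation, therefore, $X^0Y=Z_\lambda A$, where $\int_0^T|\sigma^{-1}\lambda|^2dt<\infty$, $A$ is nonincreasing and $A(0)\le1$.

By Itô's rule, the finite-variation factor of $X^pY$ is $A\exp(-\int_0^\cdot p\cdot\lambda\,dt)$. It is nonincreasing, so $-d\log A\ge-p\cdot\lambda\,dt$. Letting $p$ run through a countable dense subset of $K$ gives $-d\log A\ge\delta(\lambda)\,dt$. Thus $\lambda\in\mathscr L$ and $Y\le H_\lambda$. □

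A.2 LEMMA. *Let $\lambda\in\mathscr L$ and $c>0$, $\kappa\otimes P$-a.e. Suppose $\langle c,H_\nu\rangle\le\langle c,H_\lambda\rangle=x<\infty$ for all $\nu\in\mathscr L$. Then $c$ is the plan of a policy with capital $x$, strictly positive wealth, and $\delta(\lambda)+\pi\cdot\lambda=0$.*

PROOF. Define $X>0$ by
$$H_\lambda(t)X(t)+\int_0^tH_\lambda c\,du=M(t):=E_t\int H_\lambda c\,d\kappa.$$
Martingale representation gives a process $\pi$ with $dM=H_\lambda X(\sigma^*\pi-\theta_\lambda)\cdot dW$. Put $f(\nu)=\delta(\nu)+\pi\cdot\nu$. By Itô's rule, for $\nu\in\mathscr L$, the process $H_\nu X+\int_0^\cdot H_\nu c\,dt$ has drift $H_\nu X[f(\lambda)-f(\nu)]$.

Suppose $f(\nu)\le f(\lambda)$. Let $\nu_n$ equal $\nu$ until $|\log(H_\nu/H_\lambda)|$ reaches $n$, and $\lambda$ afterwards. The corresponding process is dominated by $e^nM$. Hence
$$\langle c,H_{\nu_n}\rangle=x+E\int_0^TH_{\nu_n}X[f(\lambda)-f(\nu_n)]\,dt.$$
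The hypothesis then forces $f(\nu)=f(\lambda)$ a.e.

Taking $\nu=\lambda1_{\{f(\lambda)\le0\}}$ shows that $f(\lambda)\le0$. Next let $n\in\mathbb R^d$ satisfy $\delta(n)<\infty$, and take $\nu=\lambda+n1_{\{f(n)<0\}}$. Subadditivity of $\delta$ shows that $f(n)\ge0$ a.e. Countably many of the half-spaces $\{p:\delta(n)+p\cdot n\ge0\}$ have intersection $K$. So $\pi\in K$ a.e., and therefore $f(\lambda)=0$. It follows that $X$ satisfies the wealth equation of the original market. □

PROOF OF THEOREM 4.1. Let $y=u'(x)$. By Lemma A.1, $\hat h\le yH_\lambda$ for some $\lambda\in\mathscr L$. Equality holds because $\tilde U_t$ is strictly decreasing. Hence $v=\tilde V$, and $(y,\lambda)$ is calibrated, with $c_\lambda=\hat c$, and satisfies (D) and (E). Lemma A.2 gives (B) and the assertions about $X$. Thus $V=u$ and (A) holds.

For any calibrated pair $(y',\lambda')$ with plan $c'$, concavity gives $U_t(c')\ge U_t(c)+y'H_{\lambda'}(c'-c)$ for every $c$. With $c=\hat c$, this shows that $J(c')>-\infty$. It also gives
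$$V_{\lambda'}(x)=J(c')=\tilde J(y';\lambda')+xy'\ge v(y')+xy'\ge u(x).\tag{A.1}$$
In particular $V_\lambda(x)=u(x)\le V_\nu(x)$ for all $\nu$, which is (C).

Conversely, let $(y',\lambda')$ be calibrated. Each of (A) and (B) implies (E), by (3.1). Each of (E) and (C) implies $J(c')\le u(x)$. This forces equality throughout (A.1), and hence (D).

If (D) holds, then $y'H_{\lambda'}=\hat h(y')$. Let $x'$ solve $u'(x')=y'$. The dual relations give $\langle c',H_{\lambda'}\rangle=x'$. Thus $x'=x$, $y'=y$ and $H_{\lambda'}=H_\lambda$, $\kappa\otimes P$-a.e. The supermartingale $H_{\lambda'}X+\int_0^\cdot H_{\lambda'}\hat c\,dt$ then has the same initial and terminal values as $M$, so it equals $M$. Hence $H_{\lambda'}=H_\lambda$ on $[0,T]$, and $\lambda'=\lambda$ a.e. □

## REFERENCES

Brannath, W. and Schachermayer, W. (1999). A bipolar theorem for $L^0_+(\Omega,\mathscr F,P)$. *Séminaire de Probabilités XXXIII. Lecture Notes in Math.* **1709** 349–354.

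Cvitanić, J. and Karatzas, I. (1992). Convex duality in constrained portfolio optimization. *Ann. Appl. Probab.* **2** 767–818.

Föllmer, H. and Kramkov, D. (1997). Optional decompositions under constraints. *Probab. Theory Related Fields* **109** 1–25.

He, H. and Pearson, N. (1991). Consumption and portfolio policies with incomplete markets and short-sale constraints: The infinite-dimensional case. *J. Econom. Theory* **54** 259–304.

Hu, Y., Imkeller, P. and Müller, M. (2005). Utility maximization in incomplete markets. *Ann. Appl. Probab.* **15** 1691–1712.

Hugonnier, J., Kramkov, D. and Schachermayer, W. (2005). On utility-based pricing of contingent claims in incomplete markets. *Math. Finance* **15** 203–212.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, Berlin.

Karatzas, I. and Kardaras, C. (2007). The numéraire portfolio in semimartingale financial models. *Finance Stoch.* **11** 447–493.

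Karatzas, I., Lehoczky, J. P., Shreve, S. E. and Xu, G. L. (1991). Martingale and duality methods for utility maximization in an incomplete market. *SIAM J. Control Optim.* **29** 702–730.

Kramkov, D. and Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* **9** 904–950.

Kramkov, D. and Schachermayer, W. (2003). Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. *Ann. Appl. Probab.* **13** 1504–1516.

Kramkov, D. and Weston, K. (2016). Muckenhoupt's $(A_p)$ condition and the existence of the optimal martingale measure. *Stochastic Process. Appl.* **126** 2615–2633. arXiv:1507.05865.

Larsen, K. and Žitković, G. (2007). Stability of utility-maximization in incomplete markets. *Stochastic Process. Appl.* **117** 1642–1662.

Larsen, K. and Žitković, G. (2013). On utility maximization under convex portfolio constraints. *Ann. Appl. Probab.* **23** 665–692.

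Mostovyi, O. (2015). Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption. *Finance Stoch.* **19** 135–159. arXiv:1107.5852.
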